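# An Explicit Boolean Function That Needs Asymptotically the Most Threshold Levels

Claude

*Autonomous unpublished manuscript*

*Abstract*—A single multilevel threshold element can realize any Boolean function of $n$ variables, and counting shows that almost all functions need about $2^{n-1}$ thresholds. We construct a function, computable in polynomial time, that needs $(1-o(1))2^{n-1}$ thresholds whatever real weights are used. No function needs more, up to a factor $1+o(1)$. The reason is that the truth table of our function, sorted by any weighted sum without ties, contains every pattern of fixed length with asymptotically the frequency it has in a random sequence. We also find, up to an additive $o(1)$ and for every $k$, the fraction of the $2^n$ inputs that $k$ thresholds can classify correctly in the worst case. The same explicit function attains this worst case for all $k$. All results are asymptotic as $n\to\infty$.

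*Index Terms*—Explicit lower bounds, multilevel threshold element, neural networks, parallel hyperplanes, pseudorandomness.

## I. INTRODUCTION

A multilevel threshold element forms one weighted sum of its inputs and reverses its output each time the sum passes a threshold [2]. It describes any single neuron whose activation function changes sign finitely often, and it has been studied as a circuit component [4]. Since enough thresholds realize any function on a finite set, the number required is a natural measure of complexity.

The power of these elements has mostly been estimated by enumeration. Ólafsson and Abu-Mostafa [1] bounded the number of realizable functions by counting the orderings that a weight vector can induce, and Anthony [3] improved their bound. For binary inputs, the count in [1] gives only $2^{O(n^2)}$ orderings. It follows that almost every Boolean function needs $(1-o(1))2^{n-1}$ thresholds. As with Shannon's counting argument for circuits, this does not exhibit such a function, or show that one can be efficiently computable.

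The standard methods for explicit functions fall short of the counting bound. Communication arguments, as in [5], give bounds $2^{cn}$ with $c<1$. Counting subfunctions, as in Nechiporuk [6] and Kane and Williams [7], reaches the order $2^n/n$, as we recall in Section II. We know of no earlier bound even of order $2^n$ for a polynomial-time function.

Here we will close this gap, including the leading constant. We will give a polynomial over GF(2) whose values look locally random along every direction. We will then derive an upper bound showing that, asymptotically, no function is harder to realize or to approximate. The lower bound is the main result. It starts from the observation in [1] that the $4^n$ pairs of binary points have only $3^n$ differences. One difference therefore serves many pairs, and we will show that this makes the local structure of every ordering predictable.

## II. DEFINITIONS AND PROBLEM DESCRIPTION

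Let $Q=\{0,1\}^n$ and $N=2^n$. We write $x[\nu]$ for coordinate $\nu$ of $x$. Logarithms are to base 2.

A *$k$-level threshold function* is given by $w\in\mathbf R^n$ and at most $k$ thresholds. These cut the line into intervals, closed on the left, which are labeled alternately $+1$ and $-1$. The value at $x$ is the label of $w\cdot x$. We allow either label on the lowest interval, which differs from [1] by at most one threshold.

Call $w$ *generic* if the sums $w\cdot x$, $x\in Q$, are distinct. Such a $w$ lists the cube as $x_1,\dots,x_N$, in order of increasing sum. By moving the thresholds off the points and perturbing $w$, we may always take $w$ generic. Thus a function is $k$-level exactly when its values have at most $k$ sign changes in some such ordering.

For $G:Q\to\{\pm1\}$, let $T(G)$ be the least $k$ for which $G$ is $k$-level. Let
$$c_k(G)=\max_U\frac1N\sum_{x\in Q}G(x)U(x),$$
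where $U$ ranges over the $k$-level threshold functions. The best element with $k$ thresholds agrees with $G$ on a fraction $(1+c_k(G))/2$ of the inputs.

An example shows what the subfunction method gives. Single out $\ell$ variables. The subfunction on them depends only on the weighted sum of the other variables. As that sum increases, each of the $2^\ell$ entries of the subfunction changes at most $k$ times. Suppose $G$ uses the $\ell$ variables to address one bit of an error-correcting encoding of the others, with constant rate and constant relative distance. Then $2^\ell=\Theta(n)$, and any two of the $2^{n-\ell}$ subfunctions differ in $\Omega(2^\ell)$ entries. Hence $T(G)=\Omega(2^n/n)$. The factor $n$ is lost because the subfunctions must be long enough to be distinct.

In Section III we define a polynomial $f_{n,b}$ over GF(2) for every integer $b$ with
$$1\le b\le\frac{\log\log n}{20000}.\tag{1}$$
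Throughout, $n$ exceeds a sufficiently large absolute constant.

*Theorem 1:* Assume (1). The polynomial $f_{n,b}$ has degree at most $2401b$ and can be evaluated in time polynomial in $n$. Put $F=(-1)^{f_{n,b}}$. For every generic $w$, every $1\le r<N$, and every set $A$ with $0\in A\subseteq\{0,\dots,r\}$,
$$\Bigl|\sum_{t=1}^{N-r}\ \prod_{s\in A}F(x_{t+s})\Bigr|\le 11\,r\,2^{-b}N.\tag{2}$$
In particular, in every such ordering the number of sign changes of $F$ is within $6\cdot2^{-b}N$ of $N/2$.

Let $F_n$ be this function for the largest $b$ allowed by (1). For $\kappa\ge0$ define
$$\rho(\kappa)=\inf_{h=0,1,2,\dots}\Bigl(\frac1{h+1}+h\kappa\Bigr).\tag{3}$$
This function is continuous and nondecreasing. It is at most $2\sqrt\kappa$, and equals 1 for $\kappa\ge1/2$.

*Theorem 2:* As $n\to\infty$, with $G$ ranging over all functions $Q\to\{\pm1\}$,
$$T(F_n)=(1+o(1))\,2^{n-1},\qquad \max_G T(G)=(1+o(1))\,2^{n-1}.$$
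Moreover, uniformly in $0\le k\le N$,
$$c_k(F_n)=\rho(k/N)+o(1),\qquad \min_G c_k(G)=\rho(k/N)+o(1).$$

## III. LOWER BOUND

Our polynomial is a sum of many terms. Each is a hard function of a small set of coordinates, multiplied by a gate that is rarely open. We will isolate a term whose gate is open at $x_t$ and closed at the next $r$ points. We will then show that neither the ordering nor the other terms can imitate that term.

The sets of coordinates form a Nisan–Wigderson design [9]. The gates are hash functions of the kind in [10], used for isolation in the spirit of [11]. Hardness is measured by the multiparty discrepancy of Babai, Nisan, and Szegedy [8].

### The function

Let $q$ be the largest power of 2 with $300bq^3\le n$, and let $L=\lfloor n/q^3\rfloor$. Then
$$300b\le L<2400b\le\tfrac18\log\log n,\qquad q\ge n^{1/4}.\tag{4}$$
Label the first $Lq^3$ coordinates by the triples $(l,\alpha,\gamma)$ with $1\le l\le L$, $\alpha\in\mathrm{GF}(q)$, and $\gamma\in\mathrm{GF}(q^2)$. Fewer than $q^3$ coordinates remain unlabeled. Fix $Lq$ distinct elements $\tau_{l,\alpha}$ of $\mathrm{GF}(q^2)$.

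The terms are indexed by $\omega=(\theta,\xi,\eta)\in\mathrm{GF}(q^4)^3$. Read the $12\log q$ bits of $\omega$ also as the coefficients of a polynomial $P_\omega$ of degree at most 5 over $\mathrm{GF}(q^2)$. Every such polynomial occurs once. Put
$$v_\omega(l,\alpha)=(l,\alpha,P_\omega(\tau_{l,\alpha})),$$
and let $B_\omega$ be the set of these $Lq$ coordinates. With Tr the trace from $\mathrm{GF}(q)$ to GF(2), let
$$\phi_\omega(x)=\operatorname{Tr}\prod_{l=1}^L\Bigl(\sum_{\alpha\in\mathrm{GF}(q)}\alpha\,x[v_\omega(l,\alpha)]\Bigr).$$
Let $g_\omega(x)=1$ if the first $b$ bits of
$$\xi\sum_{\nu=1}^n x[\nu]\,\theta^\nu+\eta,$$
in a fixed basis over GF(2), are zero, and let $g_\omega(x)=0$ otherwise. We define
$$f=f_{n,b}=\sum_\omega g_\omega\phi_\omega\pmod 2.\tag{5}$$

The gate $g_\omega$ is a product of $b$ affine functions, and $\phi_\omega$ has degree at most $L$. There are $q^{12}\le n^4$ terms, and the fields have polynomial size. This gives the degree and running time in Theorem 1.

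For uniform $\omega$ and points $x\ne y$,
$$\Pr[g_\omega(x)=1]=2^{-b},\qquad \Pr[g_\omega(x)=g_\omega(y)=1]\le2\cdot4^{-b}.\tag{6}$$
Indeed, $\sum_\nu(x[\nu]-y[\nu])\theta^\nu$ vanishes with probability at most $n/q^4\le2^{-b}$. If it does not vanish, the two field elements being tested are independent and uniform.

Distinct polynomials $P_\omega$ agree in at most five points, so distinct sets $B_\omega$ share at most five coordinates. Hence, in
$$R_\omega=f-g_\omega\phi_\omega,$$
every monomial contains at most $b+5$ variables from $B_\omega$. We set
$$j=b+6,\qquad K=4^L.$$

### Two properties of every ordering

Fix a generic $w$. For $x=x_t$, let $d_s(x)=x_{t+s}-x_t\in\{0,\pm1\}^n$. If $t+s>N$, put $d_s(x)=0$.

*Claim 1:* For each $s\ge1$, there are at most $2^{0.93n}$ values of $t$ for which $x_t$ and $x_{t+s}$ agree in fewer than $n/5$ coordinates.

*Proof:* The vectors $x_t+x_{t+s}\in\{0,1,2\}^n$ are distinct, since their inner products with $w$ increase with $t$. For the values of $t$ in question, fewer than $n/5$ entries differ from 1. The number of such vectors is at most
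$$\sum_{m<n/5}\binom nm2^m\le2^{(H(1/5)+1/5)n}\le2^{0.93n},$$
where $H$ is the binary entropy. ∎

Write $x\oplus Z$ for $x$ with the coordinates in $Z$ flipped. A difference that vanishes on $Z$ leads from $x$ to a point of the cube exactly when it does so from $x\oplus Z$. The next claim says that it usually still leads to a nearby point of the ordering.

*Claim 2:* Fix $Z$ and $s\ge1$. There are at most $2^{|Z|}sN/K$ points $x$ for which $d_s(x)$ is nonzero, vanishes on $Z$, and is not among $d_1(x\oplus Z),\dots,d_K(x\oplus Z)$.

*Proof:* Consider those points $x=x_t$ of this kind that have one given pattern on $Z$. The intervals $(w\cdot x_t,\ w\cdot x_{t+s}]$ cover each real number at most $s$ times. Flipping $Z$ at both ends translates all these intervals by the same amount. So the translates also cover each real number at most $s$ times.

By assumption, each translate contains more than $K$ of the $N$ sums $w\cdot y$, $y\in Q$. There are therefore at most $sN/K$ intervals. Now sum over the $2^{|Z|}$ patterns. ∎

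### Predicting the successors of a point

Fix $r$ and $A$ as in Theorem 1. We may assume $r\le2^b$, since otherwise (2) is trivial.

Choose $x\in Q$, $\omega$, and $i=(i_1,\dots,i_L)\in\mathrm{GF}(q)^L$ independently and uniformly. Put $v_l=v_\omega(l,i_l)$. For $J\subseteq\{1,\dots,L\}$ and $y\in Q$, write
$$y^J=y\oplus\{v_l:l\in J\}.$$

A *candidate* is a pair $c=(J,e)$ with $|J|=j$ and $1\le e\le K$. Its *vector* is
$$D_c=d_e(x^J).$$
There are at most $M=8^L$ candidates. We call $c$ *live* if $D_c\ne0$ and $D_c[v_l]=0$ for all $l\in J$. In that case $x+D_c$ lies in $Q$ and comes after $x$ in the ordering.

*Claim 3:* With probability at least $1-3r4^{-b}$, each of $d_1(x),\dots,d_r(x)$ is the vector of a live candidate.

*Proof:* Fix $1\le s\le r$, and let $S$ be the set of coordinates where $d_s(x)$ vanishes. By Claim 1, we have $d_s(x)\ne0$ and $|S|\ge n/5$, except with probability $r/N+2^{-0.07n}$.

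Fix such an $x$. The fraction $|S\cap B_\omega|/(Lq)$ is an average of $Lq$ pairwise independent indicators. Its mean is the density of $S$ among the labeled coordinates, which is at least $1/5-1/L\ge0.19$. Its variance is at most $1/(4Lq)$. By Chebyshev's inequality, it is at least $1/10$ except with probability $1/q$. The exceptions so far have total probability at most $4^{-b}$.

Now fix such an $\omega$ as well. The $L$ events $v_l\in S$ are independent, and their average probability is at least $1/10$. By Hoeffding's inequality, at least $L/20\ge j$ of them occur, except with probability $\exp(-L/200)\le4^{-b}$. There is then a set $J$ of size $j$ with $d_s(x)[v_l]=0$ for all $l\in J$.

Finally, return to uniform $x$, and apply Claim 2 for each fixed $\omega$, $i$, and $J$. The probability that $d_s(x)\neq 0$ and that some such $J$ has $d_s(x)\notin\{d_1(x^J),\dots,d_K(x^J)\}$ is at most
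$$2^L\,2^j\,r/K\le4^{-b}.$$
Summing over $s$ proves the claim. ∎

Define
$$\Psi=\prod_{s\in A}F(x+d_s(x))$$
if $x$ has at least $r$ successors, and $\Psi=0$ otherwise. We must show that $|\mathbf E\Psi|\le11r2^{-b}$.

We introduce a substitute for $\Psi$ that uses only the candidates. Suppose the live candidates have at least $r$ distinct vectors. Let $\tilde d_1,\dots,\tilde d_r$ be the $r$ of these vectors with the smallest inner products with $w$, in increasing order. There are no ties, because $w$ is generic. Let $\tilde d_0=0$, and put
$$\tilde\Psi=\prod_{s\in A}(-1)^{R_\omega(x+\tilde d_s)}.$$
If there are fewer than $r$ such vectors, put $\tilde\Psi=0$.

On the event of Claim 3, we have $\tilde d_s=d_s(x)$ for all $s\le r$. If in addition $g_\omega$ equals 1 at $x$ and 0 at the next $r$ points, then $\Psi=(-1)^{\phi_\omega(x)}\tilde\Psi$.

Since $\Psi$ depends only on $x$, (6) gives $\mathbf E\Psi=2^b\,\mathbf E[g_\omega(x)\Psi]$. Claim 3 and the second part of (6) now give
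$$\Bigl|\mathbf E\Psi-2^b\,\mathbf E\bigl[(-1)^{\phi_\omega(x)}g_\omega(x)\tilde\Psi\bigr]\Bigr|\le2\cdot2^b\,(3r+2r)\,4^{-b}=10r2^{-b}.\tag{7}$$

### The isolated term cannot be imitated

Let $a=x^{\{1,\dots,L\}}$. Then $a$, $\omega$, and $i$ are again independent and uniform. Fix $a$ and $\omega$, and regard everything as a function of $i$. The point $x^J$ is obtained from $a$ by flipping the $v_l$ with $l\notin J$. Therefore
$$x^J\text{ and }D_{(J,e)}\text{ do not depend on any }i_l\text{ with }l\in J.\tag{8}$$

A *cylinder product* is a function $\prod_{l=1}^L\psi_l(i)$, where $\psi_l$ takes values in $[-1,1]$ and does not depend on $i_l$. A product of cylinder products is again one. For a real function $\psi$ of $i$, let $\|\psi\|$ be the least sum of the absolute values of the coefficients in a representation of $\psi$ as a linear combination of cylinder products. This norm satisfies $\|\psi\psi'\|\le\|\psi\|\,\|\psi'\|$.

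*Claim 4:* Let $\Lambda=L\log(8q)$. Then
$$\|g_\omega(x)\tilde\Psi\|\le M^r(2\Lambda+1)^{M^2}.$$

*Proof:* We bound the ingredients in turn.

*The gate.* It is a product of $b$ factors $\frac12(1+(-1)^{\lambda(x)})$ with $\lambda$ affine. Each $\lambda(x)$ is a sum of functions of a single $i_l$. Hence $\|g_\omega(x)\|\le1$.

*The values of $R_\omega$.* Every monomial of $R_\omega$ misses at least one of any $j$ variables of $B_\omega$. So for $|J|=j$ and any $y\in Q$,
$$R_\omega(y^J)=\sum_{J'\subsetneq J}R_\omega(y^{J'})\pmod2.$$
For a candidate $c=(J,e)$, take $y=x^J+D_c$, which always lies in $Q$. By (8), the term for $J'$ does not depend on $i_l$ when $l\in J\setminus J'$. Thus $\chi_c=(-1)^{R_\omega(y^J)}$ is a cylinder product. (This use of low degree goes back to Håstad and Goldmann [13].) When $c$ is live, $y^J=x+D_c$. Taking $y=x^J$ shows in the same way that $\chi_0=(-1)^{R_\omega(x)}$ is a cylinder product.

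*Liveness.* The indicator that $c$ is live is the product of $\mathbf 1[D_c\ne0]$ and the indicators $\mathbf 1[D_c[v_l]=0]$, $l\in J$. By (8), and since $j\ge2$, each factor is independent of some component of $i$. So the indicator has norm at most 1.

*Comparisons.* As $c$ and $i$ vary, $w\cdot D_c$ takes at most $Mq^L=2^\Lambda$ values. Replace each value by its rank, written with $\Lambda$ bits, most significant first. Let $z$ and $z'$ be the ranks for candidates $c$ and $c'$. Then
$$\mathbf 1[w\cdot D_c<w\cdot D_{c'}]=\sum_{\mu=1}^{\Lambda}(1-z_\mu)\,z'_\mu\prod_{\nu<\mu}\frac{1+(-1)^{z_\nu}(-1)^{z'_\nu}}2 .$$
By (8), each of $z$ and $z'$ is independent of some component of $i$. So each summand has norm at most 1, and the comparison has norm at most $\Lambda$.

There are at most $M^2$ liveness and comparison bits altogether. The norms of a bit and its complement add up to at most $2\Lambda+1$. Expanding over all patterns of the bits, we see that any $\{0,1\}$-valued function of them has norm at most $(2\Lambda+1)^{M^2}$.

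Fix an enumeration of the candidates. Let $I_{c_1,\dots,c_r}$ indicate that $\tilde d_1,\dots,\tilde d_r$ exist and that, for each $s$, $c_s$ is the first live candidate with vector $\tilde d_s$. Two live candidates have the same vector exactly when neither compares below the other. Hence $I_{c_1,\dots,c_r}$ is a function of the bits above. Finally,
$$\tilde\Psi=\sum_{c_1,\dots,c_r}I_{c_1,\dots,c_r}\ \chi_0\prod_{s\in A\setminus\{0\}}\chi_{c_s},$$
and the sum has at most $M^r$ terms. ∎

*Claim 5:* For every real function $\psi$ of $i$,
$$\bigl|\mathbf E_i(-1)^{\phi_\omega(x)}\psi\bigr|\le(L/q)^{2^{-L}}\|\psi\|.$$

*Proof:* It suffices to treat a cylinder product $\psi$. We use the following standard inequality, which comes from $L$ applications of Cauchy–Schwarz [8], [12]. For any $\pm1$-valued function $\Phi$ of $i$,
$$|\mathbf E\,\Phi\psi|^{2^L}\le\mathbf E_{i^0,i^1}\prod_{\varepsilon\in\{0,1\}^L}\Phi(i_1^{\varepsilon_1},\dots,i_L^{\varepsilon_L}),$$
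where $i^0$ and $i^1$ are independent and uniform.

Flipping $v_l$ adds $i_l$ to the $l$th factor in $\phi_\omega$. Thus $\phi_\omega(x)=\operatorname{Tr}\prod_l(\sigma_l+i_l)$, where the $\sigma_l$ depend only on $a$ and $\omega$. For $\Phi=(-1)^{\phi_\omega(x)}$, the right side above is
$$\mathbf E\,(-1)^{\operatorname{Tr}\prod_l(i_l^0+i_l^1)}=\Pr\Bigl[\prod_{l<L}(i_l^0+i_l^1)=0\Bigr]\le L/q.\qquad∎$$

We can now finish the proof of Theorem 1. By (4), $M^2=64^L\le(\log n)^{3/4}$, and we have assumed $r\le2^b$. So the bound in Claim 4 is at most
$$2^{O((\log n)^{3/4}\log\log n)}.$$
On the other hand, (4) gives
$$(L/q)^{2^{-L}}\le2^{-(\log n)^{7/8}/5}.$$
For large $n$ the product of the two is less than $1/\log n\le4^{-b}$. This holds for every $a$ and $\omega$, so (7) yields $|\mathbf E\Psi|\le10r2^{-b}+2^{-b}$. This proves (2).

The number of sign changes is $\frac12\bigl(N-1-\sum_tF(x_t)F(x_{t+1})\bigr)$. The last assertion of Theorem 1 thus follows from (2) with $r=1$, and it gives $T(F_n)=(1+o(1))N/2$. ∎

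### Approximate realization

Expand the indicator of a pattern of $r$ signs into products of signs. Up to $O(r)$ terms at the ends, (2) applies to each nonempty product. So for fixed $r$, every pattern has frequency $2^{-r}+o(1)$ among the windows of length $r$ in $F_n(x_1),\dots,F_n(x_N)$, uniformly in $w$.

To turn this into a bound on $c_k$ we use a walk between two walls, a device familiar from the study of truncated variation [14]. Let $y\in\{\pm1\}^m$, and let $C_k(y)$ be the maximum of $y\cdot u$ over all $u\in\{\pm1\}^m$ with at most $k$ sign changes. For an integer $h\ge0$, start at $z_0=0$. Put $z_t=z_{t-1}+y_t$ if this lies in $\{0,\dots,h\}$. Otherwise put $z_t=z_{t-1}$ and call step $t$ *blocked*. Let $\beta_h(y)$ be the number of blocked steps.

For every $u$,
$$y\cdot u=\sum_{t\text{ blocked}}y_tu_t+\sum_tu_t(z_t-z_{t-1}).\tag{9}$$
The last sum telescopes on each constant run of $u$. Hence
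$$C_k(y)\le\beta_h(y)+h(k+1).\tag{10}$$

*Claim 6:* Changing the starting point changes the number of blocked steps by at most $h$. If the $y_t$ are independent and identically distributed, then
$$\mathbf E\beta_h\ge\frac m{h+1}-h,\qquad \operatorname{Var}\beta_h\le m(h+1)^2.$$
If they are also unbiased, then $\mathbf E\beta_h\le m/(h+1)+h$.

*Proof:* Run two walks with the same steps. Their distance never increases, and it drops by one whenever exactly one of them is blocked. This proves the first statement. It follows that changing one $y_t$ changes $\beta_h$ by at most $h+1$, and the Efron–Stein inequality gives the variance bound.

Let $p=\Pr[y_t=1]$ and $\bar p=1-p$. The stationary distribution is proportional to $p^z\bar p^{\,h-z}$. From a stationary start, each step is blocked with probability
$$\frac{p^{h+1}+\bar p^{\,h+1}}{\sum_{z=0}^hp^z\bar p^{\,h-z}}
=\frac{p^{h+1}+\bar p^{\,h+1}}{p^{h+1}+\bar p^{\,h+1}+2\sum_{z=1}^hp^z\bar p^{\,h+1-z}}\ \ge\ \frac1{h+1}.$$
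Here we multiplied the denominator by $p+\bar p$ and used
$$p^z\bar p^{\,h+1-z}+p^{h+1-z}\bar p^{\,z}\le p^{h+1}+\bar p^{\,h+1}.$$
Equality holds for $p=1/2$. The first statement transfers these values to the start $z_0=0$, with an error of at most $h$. ∎

Let $y$ be the sequence of values of $F_n$ in any generic ordering. Cut it into blocks of length $r$, restart the walk in each block, and average over the $r$ possible offsets. The pattern frequencies and Claim 6 give
$$\beta_h(y)\le N\Bigl(\frac1{h+1}+\frac{2h}r+o(1)\Bigr).$$
Since $r$ is arbitrary, (10) gives $c_k(F_n)\le\frac1{h+1}+hk/N+o(1)$ for each fixed $h$, uniformly in $k$. Restricting (3) to $h\le h_0$ changes the infimum by at most $1/(h_0+1)$. Hence, uniformly in $k$,
$$c_k(F_n)\le\rho(k/N)+o(1).\tag{11}$$

## IV. UPPER BOUND

We will show that every function can be approximated as well as (11) allows. We choose weights that split most of the cube into level sets of bounded size, and we break the ties at random. The values on each level set then appear in nearly random order. We first need a converse to (10).

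*Claim 7:* For $y\in\{\pm1\}^m$ and $k\ge2$, there is an integer $h$ with $0\le h\le m/\lfloor k/2\rfloor$ such that
$$C_k(y)\ge\beta_h(y)+h(k-4).$$

*Proof:* Let $V(\ell)$ be the largest sum of $y$ over $\ell$ disjoint intervals, which may be empty. With $S_t=y_1+\dots+y_t$, it is the maximum of $\sum_\nu(-1)^\nu S_{t_\nu}$ over all chains $0\le t_1\le\dots\le t_{2\ell}\le m$.

The function $V$ is concave. To see this, take optimal chains for $\ell+1$ and $\ell-1$. Pad the second with $0,0$ in front and $m,m$ behind. The entrywise minimum of the two chains begins with $0,0$, and their entrywise maximum ends with $m,m$. Deleting these entries leaves two chains of length $2\ell$ whose values add up to $V(\ell+1)+V(\ell-1)$. This sum is therefore at most $2V(\ell)$.

Take $\ell=\lfloor k/2\rfloor$ and $h=V(\ell+1)-V(\ell)$. Then $h$ is an integer, and $0\le h\le V(\ell)/\ell\le m/\ell$. If $u$ has $c$ sign changes, its positive entries form $\ell'$ intervals with $2\ell'\le c+2$. By concavity,
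$$y\cdot u\le2V(\ell')-S_m\le2V(\ell)-S_m+2h(\ell'-\ell)\le C_k(y)+h(c+3-k).\tag{12}$$

Now run the walk for this $h$, and let $u_t$ be the sign of the first blocked step at or after time $t$. Keep $u$ constant after the last blocked step, or throughout if there is none. The first sum in (9) is then $\beta_h(y)$.

Every run of $u$ except the last ends at the wall toward which it points. If $c\ge1$, each of the $c-1$ inner runs contributes $h$ to the second sum in (9), and the two outer runs contribute at least 0. If $c=0$, that sum is at least $-h$. In both cases $y\cdot u\ge\beta_h(y)+h(c-1)$. Comparing with (12) proves the claim. ∎

*Claim 8:* Fix $\kappa>0$. If $y$ is a uniformly random rearrangement of any $m$ given signs, then
$$\mathbf E\,C_{\lfloor\kappa m\rfloor}(y)\ge m\rho(\kappa)-O_\kappa(\sqrt m).$$

*Proof:* Let $p$ be the fraction of plus signs. Let $y'$ have independent entries, each equal to $+1$ with probability $p$. For large $m$, Claim 7 applies to $y'$ with some $h\le3/\kappa$. By (3) and the bound on the mean in Claim 6,
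$$C_{\lfloor\kappa m\rfloor}(y')\ge m\rho(\kappa)-O_\kappa(1)-\sum_{h\le3/\kappa}|\beta_h(y')-\mathbf E\beta_h(y')|.$$
By the variance bound, the last sum has mean $O_\kappa(\sqrt m)$.

Now reverse a uniformly chosen set of entries of the sign that is in excess, so that exactly $pm$ plus signs remain. By symmetry, the result is a uniform rearrangement. On average at most $\sqrt m$ entries are reversed, and each changes $C_k$ by at most 2. ∎

We now choose the weights. Let $R$ be a large constant and $W=\lfloor N/(R^3\sqrt n)\rfloor$. Let $v$ have $n$ independent entries, uniform on the integers from $-W$ to $W$. Call a level set of $x\mapsto v\cdot x$ *good* if it has between $R$ and $R^4$ points, and any two of them have Hamming distance within $n^{2/3}$ of $n/2$.

*Claim 9:* The expected fraction of $Q$ outside good level sets is $O(1/R)+o(1)$, where the implied constant is absolute and $n\to\infty$ with $R$ fixed.

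*Proof:* For each $x$, Chebyshev's inequality gives $\Pr[|v\cdot x|>RW\sqrt n]\le R^{-2}$. At most $2N/R^2+1$ levels lie in the range $|v\cdot x|\le RW\sqrt n$. Those among them with fewer than $R$ points contain at most $2N/R+R$ points in all.

Let $x$ and $y$ have Hamming distance $\delta\ge1$. Then $v\cdot(x-y)$ is a sum of $\delta$ independent uniform integers from $[-W,W]$. It vanishes with probability $\Pr[|X|\le W]/(2W+1)$, where $X$ is the sum of $\delta-1$ of them. By the Berry–Esseen theorem, this is $O(1/(W\sqrt\delta))$.

So the level set of $x$ contains on average $O(R^3)$ points $y$ with $|\delta-n/2|\le n^{2/3}$. By Hoeffding's inequality, it contains on average $O(N\exp(-2n^{1/3})/W)=o(1)$ other points $y\ne x$. By Markov's inequality, it has more than $R^4$ points with probability $O(1/R)$. The level sets of size at most $R^4$ that violate the distance condition cover an expected fraction at most $R^4\cdot o(1)$. ∎

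Let $\zeta$ be a standard Gaussian vector. Put $w=v+\lambda\zeta$, with $\lambda>0$ so small that distinct levels keep their order. Almost surely $w$ is generic.

A good level set is ordered by the variables $\zeta\cdot(2x-\mathbf 1)/\sqrt n$. These are at most $R^4$ jointly Gaussian variables with mean 0, variance 1, and covariances $O(n^{-1/3})$. Their order is therefore within $o(1)$ of uniform in total variation, uniformly over good sets.

Now take any $G:Q\to\{\pm1\}$ and fix $\kappa>0$. On each good level set, of size $m$ say, use the best approximation to $G$ with at most $\lfloor\kappa m\rfloor$ sign changes. On each maximal stretch outside the good sets, use the majority value of $G$, which contributes a nonnegative amount. There are at most $N/R$ good sets, so we use at most $(\kappa+2/R)N$ thresholds. By Claims 8 and 9, the expected correlation with $G$ is at least
$$\rho(\kappa)-O_\kappa(R^{-1/2})-o(1).$$
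The error terms do not depend on $G$, and some $w$ attains this expectation.

The constant $R$ is arbitrary, $\rho$ is uniformly continuous with $\rho(0)=0$, and $c_k(G)$ is nonnegative and nondecreasing in $k$. Applying the estimate on a fine finite grid of values $\kappa$, we obtain
$$c_k(G)\ge\rho(k/N)-o(1),\tag{13}$$
uniformly in $G$ and $k$. Together, (11) and (13) give the second part of Theorem 2.

For $k=N/2$, (13) says that some $k$-level function differs from $G$ at only $o(N)$ points. Correcting a point costs at most two more thresholds. Hence $T(G)\le(1+o(1))N/2$ for every $G$. Since $F_n$ attains this bound, the proof of Theorem 2 is complete. ∎

## V. DISCUSSION

The curve $\rho$ is piecewise linear, with corners $\rho\bigl(\frac1{h(h+1)}\bigr)=\frac2{h+1}$ for $h=1,2,\dots$. Some values are given in Table I. For small $k/N$, the guaranteed accuracy is about $\frac12+\sqrt{k/N}$. In particular, an element with $o(2^n)$ thresholds agrees with $F_n$ on only a fraction $\frac12+o(1)$ of the inputs.

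TABLE I. LIMITING WORST-CASE ACCURACY, ATTAINED BY $F_n$

| Thresholds per input point, $k/N$ | 1/90 | 1/20 | 1/12 | 1/6 | 1/2 |
|---|---|---|---|---|---|
| Fraction classified correctly | 3/5 | 7/10 | 3/4 | 5/6 | 1 |

The function $F_n$ is easy for a network. Each $\phi_\omega$ is a sum of at most $(\log q)^L=n^{o(1)}$ products of linear forms. So (5) is a parity of polynomially many conjunctions of affine functions. A parity of $m$ inputs needs at most $m$ thresholds, and a conjunction needs one. Three layers with polynomially many thresholds in total thus compute a function that is asymptotically the hardest of all for one element.

For fixed $\varepsilon>0$ and large $n$, Theorem 1 gives a polynomial of constant degree $O(\log(1/\varepsilon))$ that needs at least $(\frac12-\varepsilon)2^n$ thresholds. To obtain all pattern frequencies, however, the degree must grow. In the lexicographic ordering, a polynomial of degree $D<n$ sums to zero on every aligned block of $2^{D+1}$ points. Hence a single 1 with $2^{D+1}$ zeros on each side never occurs.

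We have not tried to optimize the constants. Condition (1) requires extremely large $n$, and our relative error for $T(F_n)$ is only $O((\log n)^{-c})$ for a small $c>0$. We do not know whether an explicit function can achieve an exponentially small relative error, or whether a polynomial of fixed degree can need $(1-o(1))2^{n-1}$ thresholds.

## VI. SUMMARY

We have constructed a polynomial-time Boolean function whose values have asymptotically random local statistics in every ordering of the cube by a generic weighted sum. A single multilevel threshold element needs $(1+o(1))2^{n-1}$ thresholds to realize it, which is asymptotically the maximum over all Boolean functions. With $k$ thresholds, the worst-case fraction of correctly classified inputs is $\frac12(1+\rho(k/2^n))+o(1)$, and the same function attains this value for every $k$.
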